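# CHARACTERIZATION OF VECTOR FIELDS WITH AN INTEGRABLE DEFECT OF MONOTONICITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $u$ be a locally integrable vector field on an open convex set $\Omega\subset\mathbb R^n$ whose symmetrized derivative is bounded below by $-\mu I$, where $\mu$ is a finite positive measure. We prove that, for every $t>0$, the field $u+t\,\mathrm{Id}$ is monotone outside a set of measure at most $C_n\mu(\Omega)/t$. We deduce a two-point characterization of such lower bounds in $L^p$, $1<p<\infty$. We also deduce the optimal rate for truncating vector-valued Sobolev maps on convex domains with an arbitrarily small increase of the Lipschitz constant.

## 1. INTRODUCTION

Poliquin [20] in $\mathbb R^n$, and Correa, Jofré, and Thibault [9] in reflexive spaces, reduced the convexity of a lower semicontinuous function to the monotonicity of its subdifferential. Example (b) of [9] shows that a single point can destroy both properties, although deleting that point restores monotonicity. This suggests a quantitative question that makes sense for any operator. If the local defect of monotonicity is small on average, can global monotonicity be restored by deleting a small set?

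We answer this question on open convex sets $\Omega\subset\mathbb R^n$, without assuming that the operator has a potential. Write $e(u)=\frac12(Du+Du^T)$. We prove (Theorem 3.3) that if $u$ is locally integrable and $e(u)\ge-\mu I$, then for every $t>0$

$$\langle u(x)-u(y),x-y\rangle\ge-t|x-y|^2$$

for all $x,y$ outside a set of measure at most $C_n\mu(\Omega)/t$. The constant depends only on $n$. Neither the size of $u$ nor the positive part of $e(u)$ enters the estimate. The rate $1/t$ is optimal, and $C_n$ must grow at least exponentially. For $1<p<\infty$ it follows (Theorem 3.4) that $e(u)\ge-\rho I$ for some $\rho\in L^p$ if and only if

$$\langle u(x)-u(y),x-y\rangle\ge-\big(M(x)+M(y)\big)|x-y|^2$$

for some $M\in L^p$.

The closest earlier results that we know are two-sided. They are the truncation theorems of Liu [17] and Acerbi and Fusco [1], the pointwise inequality of Hajłasz [15], and their versions for $e(u)$ [13] and for nondoubling spaces [2]. They use all of $|Du|$ or $|e(u)|$, so they do not give the statements above. Integrating $\rho$ along segments does not suffice either, since averages over thin tubes of all directions obey no $L^p$ maximal inequality for $p<\infty$ when $n\ge2$.

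We give two consequences. First, every $u\in W^{1,1}_{\rm loc}(\Omega;\mathbb R^k)$ agrees with an $(L+t)$-Lipschitz map outside a set of measure at most

$$\frac{C(n,k)}{t}\int_\Omega(\|Du\|-L)_+$$

(Theorem 4.1). The classical truncation multiplies $L$ by a dimensional constant. Müller [19] proved that this loss can be avoided asymptotically, for sequences whose gradients approach a compact convex set in $L^1$. Our estimate gives the optimal rate when that set is a ball of the operator norm. The natural vector-valued analogue of the decomposition into transport rays is not available for this purpose, because its mass balance fails [8]. Second, for a bounded velocity field, an upper bound in $L^1_tL^p_x$ on the symmetrized derivative implies uniqueness among flows whose densities are bounded in the dual space $L^q$ (Theorem 4.2).

Our method attaches to a monotone map a family of symmetric convex sets that has the Vitali covering property. The model is the family of Macbeath regions of a convex body [18], with the engulfing lemma of Ewald, Larman, and Rogers [14]. Compare also the sections of Caffarelli and Gutiérrez [6], which require a convex potential and a doubling condition. If $u+\Lambda\,\mathrm{Id}$ is monotone on a large set, we use the family attached to a monotone extension of it to replace $\Lambda$ by $1$. The old exceptional set is enlarged by a factor independent of $\Lambda$, so it can be absorbed as in the good-$\lambda$ method [5].

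## 2. DEFINITIONS AND PROPERTIES

Throughout, $\Omega$ is a nonempty open convex subset of $\mathbb R^n$. The symbol $|\cdot|$ denotes the Euclidean norm and Lebesgue measure, and $\|\cdot\|$ denotes the operator norm. Maps are defined at every point, and exceptional sets are measurable.

A map $u$ is *monotone on* $G$ if $\langle u(x)-u(y),x-y\rangle\ge0$ for all $x,y\in G$. For $u\in L^1_{\rm loc}(\Omega;\mathbb R^n)$ and a positive measure or function $\mu$, we write $e(u)\ge-\mu I$ if $\langle e(u)\theta,\theta\rangle+\mu$ is a nonnegative distribution for every unit vector $\theta$.

**2.1. Property.** *A bounded monotone map on a subset of $\mathbb R^n$ extends to a bounded monotone map on $\mathbb R^n$.*

The theorem of Debrunner and Flor [11] states that if $C$ is nonempty, compact and convex, $\Gamma\subset\mathbb R^n\times C$ is monotone, and $z\in\mathbb R^n$, then $\Gamma\cup\{(z,z^*)\}$ is monotone for some $z^*\in C$. Property 2.1 follows by Zorn's lemma.

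Given a continuous function $\Phi$ on $\mathbb R^n\times\mathbb R^k$, we say that $u$ *satisfies $\Phi$ on* $G$ if $\Phi(x-y,u(x)-u(y))\ge0$ for all $x,y\in G$.

**2.2. Property.** *Let the open sets $\Omega_j$ increase to $\Omega$, and let $u_j:\Omega_j\to\mathbb R^k$ converge to $u$ almost everywhere. If $u_j$ satisfies $\Phi$ on $\Omega_j\setminus B_j$ and $\limsup|B_j|\le c$, then $u$ satisfies $\Phi$ outside a set of measure at most $c$.*

*Proof.* Along a subsequence, the graphs of $u_j$ over $\Omega_j\setminus B_j$ converge in Kuratowski's sense to a possibly empty set $\Gamma$ [21, Theorem 4.18]. By continuity, $\Phi\ge0$ on $\Gamma-\Gamma$. If $u_j(x)\to u(x)$ and $x\notin\liminf B_j$, then $(x,u(x))\in\Gamma$. Fatou's lemma gives $|\liminf B_j|\le c$. $\square$

**2.3. Property.** *Let $r$ be a real function on $\Omega\times\Omega$, let $1<p<\infty$, and let $0\le\rho\in L^p(\Omega)$. Suppose that for every $t>0$ there is a set $B_t$ such that*

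$$r\le t\ \text{ on }(\Omega\setminus B_t)^2,\qquad |B_t|\le\frac At\int_\Omega(\rho-t/2)_+ .\tag{A}$$

*Then there is $M:\Omega\to[0,\infty]$ with $r(x,y)\le M(x)+M(y)$ for all $x,y$ and $\int M^p\le C(p)A\int\rho^p$.*

*Proof.* Put $M(x)=\sup\{2^{j+1}:j\in\mathbb Z,\ x\in B_{2^j}\}$, with $\sup\emptyset=0$. If $M(x)$ and $M(y)$ are at most $2^j$, then $x,y\notin B_{2^j}$. Hence $r(x,y)\le\max(M(x),M(y))$. Moreover,

$$\int M^p\le\sum_j2^{(j+1)p}|B_{2^j}|\le2^pA\int\rho\sum_{2^j<2\rho}2^{j(p-1)}\le C(p)A\int\rho^p.\qquad\square$$

In the rest of this section $\Omega$ is bounded and $m:\Omega\to\mathbb R^n$ is bounded and monotone. Put

$$Q(x,y)=\langle m(x)-m(y),x-y\rangle\ge0 .$$

We write "$Q\le H$ on $F$" if $Q(x,y)\le H$ for all $x,y\in F$.

For a random point $X$ of $\Omega$ such that $m(X)$ is measurable, put $V(X)=\mathbb E\langle m(X),X-\mathbb EX\rangle$. If $X$ and $Y$ are independent, expanding the product gives

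$$\mathbb EQ(X,Y)=V(X)+V(Y)+\langle\mathbb Em(X)-\mathbb Em(Y),\mathbb EX-\mathbb EY\rangle.\tag{B}$$

Taking for $Y$ a copy of $X$, we see that $0\le V(X)\le H/2$ whenever $Q\le H$ on the range of $X$. Taking for $Y$ a constant $c\in\Omega$, we obtain

$$\langle m(c),\mathbb EX-c\rangle\le V(X)+\langle\mathbb Em(X),\mathbb EX-c\rangle.\tag{C}$$

By "the random point $z\pm w$" we mean the one that takes these two values with equal probability.

**2.4. Definition.** For $z\in\Omega$ and $h>0$, let

$$W(z,h)=\{w:\ z+w,\,z-w\in\Omega,\ \langle m(z+w)-m(z-w),w\rangle\le h\},$$

$$S(z,h)=\operatorname{co}W(z,h),\qquad K(z,h)=\operatorname{int}\big(2^{-7}S(z,h)\big).$$

These sets are bounded and symmetric. They contain a ball about the origin because $m$ is bounded. Since $\Omega$ is convex, $z+S(z,h)\subset\Omega$.

**2.5. Property.** *If $\lambda\ge1$, then $S(z,h)\subset S(z,\lambda h)\subset\lambda S(z,h)$.*

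This holds because $s\mapsto\langle m(z+sw)-m(z-sw),w\rangle$ is nondecreasing.

**2.6. Property.** *If $Q\le H$ on $F\subset\Omega$, and $z+2w$ and $z-2w$ belong to $\operatorname{co}F$, then $w\in W(z,H)$.*

*Proof.* Choose independent random points $X,Y$ with finitely many values in $F$, such that $\mathbb EX=z+2w$ and $\mathbb EY=z-2w$. Put $v=V(X)+V(Y)$, so that $v\le H$. Apply (C) to $X$ with $c=z+w$ and to $Y$ with $c=z-w$. Adding the results and using (B), we get

$$\langle m(z+w)-m(z-w),w\rangle\le v+\langle\mathbb Em(X)-\mathbb Em(Y),w\rangle=v+\tfrac14\big(\mathbb EQ(X,Y)-v\big)\le H.\qquad\square$$

**2.7. Property.** *We have $Q\le4h$ on $z+W(z,h)$ and $Q\le16h$ on $z+\frac12S(z,h)$.*

*Proof.* Let $v,w\in W(z,h)$. The independent random points $X=z\pm v$ and $Y=z\pm w$ satisfy $V(X),V(Y)\le h/2$. By (B), $\mathbb EQ(X,Y)\le h$. Since $Q\ge0$, this gives $Q(z+v,z+w)\le4h$.

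Property 2.6 now gives $\frac12S(z,h)\subset W(z,4h)$. The second assertion follows from the first, applied with $4h$. $\square$

**2.8. Property.** *If $h'\le h$ and $z'+K(z',h')$ meets $z+K(z,h)$, then $K(z',h')\subset2^{10}K(z,h)$.*

*Proof.* Let $a\in z+\frac14S(z,h)$. For $w\in\frac14S(z,h)$, Property 2.7 gives $Q(a+w,a-w)\le16h$, that is, $w\in W(a,8h)$. By Property 2.5,

$$S(z,h)\subset32\,S(a,h).$$

If $a\in z+K(z,h)$, this inclusion shows that $z\in a+\frac14S(a,h)$. We may then exchange $a$ and $z$ and obtain $S(a,h)\subset32\,S(z,h)$.

For a point $a$ common to the two sets in the statement, we conclude that

$$S(z',h')\subset32\,S(a,h')\subset32\,S(a,h)\subset2^{10}S(z,h).\qquad\square$$

## 3. THE CHARACTERIZATION

Let $\Omega$ be bounded and let $m$ be bounded and monotone on $\Omega$. For $0\le g\in L^1(\Omega)$ and $x\in\Omega$, define

$$\mathcal Mg(x)=\sup\Big\{\frac1{|K(z,h)|}\int_{z+K(z,h)}g\ :\ z\in\Omega,\ h>0,\ x\in z+2^{16}K(z,h)\Big\}.$$

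The constant in the next lemma does not depend on $m$ or $\Omega$.

**3.1. Lemma.** *For every $\alpha>0$, we have $|\{\mathcal Mg>\alpha\}|\le2^{27n}\alpha^{-1}\int_\Omega g$.*

*Proof.* The set $\{\mathcal Mg>\alpha\}$ is open. A compact subset of it is covered by finitely many sets $z_i+2^{16}K_i$, where $K_i=K(z_i,h_i)$ and $\int_{z_i+K_i}g>\alpha|K_i|$.

Go through the indices in order of decreasing $h_i$, and keep an index when $z_i+K_i$ is disjoint from the sets already kept. For every $j$ there is a kept $i$ such that $h_j\le h_i$ and $z_j+K_j$ meets $z_i+K_i$. By Property 2.8,

$$z_j+2^{16}K_j\subset z_i+(1+2^{10}+2^{26})K_i\subset z_i+2^{27}K_i .$$

The compact set therefore has measure at most $2^{27n}\sum_{\rm kept}|K_i|\le2^{27n}\alpha^{-1}\int g$. $\square$

The next lemma is the main step. We replace the two ends of a pair that violates monotonicity by two random points. Their means lie on the segment joining the pair, so that (B) eliminates the transversal components of $u$, over which we have no control.

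**3.2. Lemma.** *Let $\Omega$ be bounded. Let $u\in C^1(\Omega;\mathbb R^n)$ and $0\le\rho\in C(\Omega)$ be bounded, with $e(u)\ge-\rho I$. Let $\Lambda\ge2$, and suppose that $u+(\Lambda-1)\mathrm{Id}$ is monotone on $\Omega\setminus B$, where $B\subset\Omega$. Then $u+\mathrm{Id}$ is monotone outside a set of measure at most*

$$2^{32n}|B|+(2^{54}\Lambda^7)^n\int_\Omega\rho .$$

*Proof.* Put $G=\Omega\setminus B$. Extend $u+(\Lambda-1)\mathrm{Id}$ from $G$ by Property 2.1, and add $\mathrm{Id}$. We obtain a bounded monotone map $m$ on $\Omega$ such that

$$m=u+\Lambda\,\mathrm{Id}\ \text{ on }G,\qquad Q(x,y)\ge|x-y|^2\ \text{ for all }x,y\in\Omega .$$

All the notation of Section 2, and $\mathcal M$, will refer to this map. Let

$$G'=\big\{x\in G:\ \mathcal M1_B(x)\le4^{-n-1},\ \ \mathcal M\rho(x)\le(2^{27}\Lambda^7)^{-n}\big\}.$$

By Lemma 3.1, $|\Omega\setminus G'|$ is at most the stated quantity.

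Suppose that $u+\mathrm{Id}$ is not monotone on $G'$. Then there are $x,y\in G'$ such that, with $d=y-x$,

$$Q(x,y)<(\Lambda-1)|d|^2 .$$

We derive a contradiction in four steps.

(1) *A set near each end.* The function

$$\psi(s)=\langle m(x+sd)-m(x),d\rangle+|d|^2$$

is nondecreasing on $[0,1]$ and takes its values in $[\,|d|^2,\Lambda|d|^2]$. Consider the numbers $4^{-j}/(32\Lambda)$ for $0\le j\le J=\lfloor\log_2\Lambda\rfloor$. One of them, say $\sigma$, satisfies

$$\psi(4\sigma)\le2\psi(\sigma),$$

for otherwise $\psi(1)>2^{J+1}|d|^2>\Lambda|d|^2$. Note that $1/(32\Lambda^3)\le\sigma\le1/(32\Lambda)$. Put

$$a=x+2\sigma d,\qquad h_a=\frac{\sigma\psi(\sigma)}{64},\qquad S_a=S(a,h_a),\qquad K_a=K(a,h_a).$$

Then

$$\frac{\sigma|d|^2}{64}\le h_a\le2^{-11}|d|^2 .$$

Every $w\in W(a,h_a)$ satisfies $2|w|^2\le h_a$, so $S_a$ lies in the ball of radius $2^{-6}|d|$ about the origin. Furthermore,

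$$\langle m(x+4\sigma d)-m(x),2\sigma d\rangle\le2\sigma\psi(4\sigma)\le2^8h_a .$$

Thus $2\sigma d\in W(a,2^8h_a)\subset2^8S_a$, and

$$x\in a+2^{16}K_a.\tag{D}$$

Call a random point $X$ *admissible at $a$* if it takes its values in $a+\frac12S_a$, its mean is $a$, and $m(X)$ is measurable. Property 2.7 then gives

$$V(X)\le8h_a=\frac{\sigma\psi(\sigma)}8\le2^{-8}|d|^2 .$$

Applying (C) with $c=x+\sigma d$ and dividing by $\sigma$, we obtain

$$\langle\mathbb Em(X)-m(x),d\rangle\ge\psi(\sigma)-|d|^2-\tfrac18\psi(\sigma)\ge-\tfrac18|d|^2 .$$

Exchanging $x$ and $y$, we construct in the same way $\sigma'$, $b=y-2\sigma'd$, $h_b$, $S_b$ and $K_b$. We have $b-a=\kappa d$, where

$$0\le1-\kappa\le\frac1{8\Lambda}\le\frac1{16}.$$

If $X$ and $Y$ are independent and admissible at $a$ and $b$ respectively, then $\langle\mathbb Em(Y)-\mathbb Em(X),d\rangle\le Q(x,y)+\frac14|d|^2$. Hence (B) gives

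$$\mathbb EQ(X,Y)\le\big(2^{-7}+\kappa(\Lambda-\tfrac34)\big)|d|^2\le\Lambda|d|^2.\tag{E}$$

(2) *The violation persists on average.* Let

$$A_a=\{a+v:\ v\in\tfrac14K_a,\ a+v\in G,\ a-v\in G\}.$$

By (D) and the definition of $G'$, we have $|B\cap(a+K_a)|\le4^{-n-1}|K_a|$. Therefore

$$|A_a|\ge\tfrac12\,4^{-n}|K_a| .$$

Define $A_b$ likewise. Let $X$ and $Y$ be independent and uniformly distributed on $A_a$ and $A_b$. These sets are symmetric about $a$ and $b$, and $m=u+\Lambda\,\mathrm{Id}$ on both. So $X$ and $Y$ are admissible. Since $\mathbb E|X-Y|^2\ge\kappa^2|d|^2$, inequality (E) yields

$$\begin{aligned}\mathbb E\langle u(X)-u(Y),X-Y\rangle&=\mathbb EQ(X,Y)-\Lambda\,\mathbb E|X-Y|^2\\&\le\big(2^{-7}+\kappa\Lambda(1-\kappa)-\tfrac34\kappa\big)|d|^2\\&\le\big(\tfrac1{128}+\tfrac18-\tfrac{45}{64}\big)|d|^2<-\tfrac12|d|^2 .\end{aligned}$$

On the other hand, $|X-Y|^2\le2|d|^2$. Integration of $e(u)\ge-\rho I$ along the segment from $X$ to $Y$ gives

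$$\langle u(X)-u(Y),X-Y\rangle\ge-2|d|^2\int_0^1\rho\big((1-\tau)X+\tau Y\big)\,d\tau .$$

Hence there is $\tau\in[0,1]$ such that $Z=(1-\tau)X+\tau Y$ satisfies

$$\mathbb E\rho(Z)>\tfrac14.\tag{F}$$

The roles of $x$ and $y$ have so far been symmetric, so we may assume that $\tau\le\frac12$. By independence, $Z$ then has a density bounded by

$$\frac{2^n}{|A_a|}\le\frac{2^{3n+1}}{|K_a|}.\tag{G}$$

(3) *A single set containing $Z$.* Put

$$z=(1-\tau)a+\tau b,\qquad H=4\Lambda|d|^2 .$$

Then $z=x+\gamma d$ with $2\sigma\le\gamma\le\frac23$.

For $v\in\frac12S_a$ and $w\in\frac12S_b$, apply (E) to the independent random points $a\pm v$ and $b\pm w$. This gives $Q(a+v,b+w)\le H$. Together with Property 2.7, it shows that $Q\le H$ on

$$(a+\tfrac12S_a)\cup(b+\tfrac12S_b).$$

The convex hull of this set contains $z+\frac12((1-\tau)S_a+\tau S_b)$. By Property 2.6,

$$\tfrac14\big((1-\tau)S_a+\tau S_b\big)\subset W(z,H).$$

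Consequently $Z$ takes its values in $z+K(z,H)$.

The points $z+\frac\gamma2d$ and $z-\frac\gamma2d$ lie between $x$ and $y$. Monotonicity along this segment gives $\frac\gamma2d\in W(z,H)$. Therefore

$$x\in z+2S(z,H)\subset z+2^{16}K(z,H).\tag{H}$$

(4) *The volume of this set.* Let $T$ take the values $x$ and $y$ with probabilities $1-\gamma$ and $\gamma$. Then $\mathbb ET=z$ and $V(T)=\gamma(1-\gamma)Q(x,y)\le H/2$.

For $w\in W(z,H)$, let $T'=z\pm w$ be independent of $T$. By (B),

$$\mathbb EQ(T,T')=V(T)+V(T')\le H .$$

Since $1-\gamma\ge\frac13$, we get $Q(x,z+w)\le6H$. With Property 2.7, this shows that $Q\le6H$ on $\{x\}\cup(z+W(z,H))$.

We have $a=(1-\beta)x+\beta z$ with $\beta=2\sigma/\gamma\in[2\sigma,1]$. The convex hull of the last set therefore contains $a+2\sigma S(z,H)$. Properties 2.6 and 2.5 give

$$\sigma S(z,H)\subset W(a,6H)\subset\frac{6H}{h_a}S_a .$$

Now $6H/(\sigma h_a)\le1536\,\Lambda\sigma^{-2}\le2^{21}\Lambda^7$, so

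$$|K(z,H)|\le(2^{21}\Lambda^7)^n|K_a| .$$

Combining this with (F), (G) and (H), we find

$$\frac14<\frac{2^{3n+1}}{|K_a|}\int_{z+K(z,H)}\rho\le2\,(2^{24}\Lambda^7)^n\,\mathcal M\rho(x)\le2^{1-3n}\le\frac14 .$$

This contradiction proves the lemma. $\square$

**3.3. Theorem.** *Let $\Omega\subset\mathbb R^n$ be open and convex, and let $u\in L^1_{\rm loc}(\Omega;\mathbb R^n)$. Suppose that $e(u)\ge-\mu I$ for a finite positive measure $\mu$. Then for every $t>0$ there is a set $B_t$ such that $u+t\,\mathrm{Id}$ is monotone on $\Omega\setminus B_t$ and*

$$|B_t|\le\frac{C_n\,\mu(\Omega)}{t}.$$

*One may take $C_n=2^{300n^2}$.*

*Proof.* (1) Suppose first that $\Omega$, $u$ and $\rho$ are as in Lemma 3.2 and that $\mu=\rho\,dx$. Let $\omega(t)$ be the infimum of $|B|$ over the sets $B$ such that $u+t\,\mathrm{Id}$ is monotone on $\Omega\setminus B$. Since $\omega(t)=0$ for $t\ge\sup\rho$, the number $N=\sup_{t>0}t\,\omega(t)$ is finite.

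Lemma 3.2, applied to $u/t$, gives

$$t\,\omega(t)\le2^{32n}\,t\,\omega\big((\Lambda-1)t\big)+(2^{54}\Lambda^7)^n\int\rho\le\frac{2^{32n}}{\Lambda-1}\,N+(2^{54}\Lambda^7)^n\int\rho .$$

Take $\Lambda=2^{32n+1}+1\le2^{34n}$. The first term on the right is then $N/2$. Hence

$$N\le2\,(2^{54}\Lambda^7)^n\int\rho\le2^{300n^2}\int\rho .$$

(2) In general, exhaust $\Omega$ by an increasing sequence of open convex sets $\Omega_j$ with compact closure in $\Omega$. Let $u_j$ and $\rho_j$ be the convolutions of $u$ and $\mu$ with a standard mollifier, whose radius tends to zero and is less than the distance from $\Omega_j$ to $\partial\Omega$.

Then $e(u_j)\ge-\rho_jI$ on $\Omega_j$, $\int_{\Omega_j}\rho_j\le\mu(\Omega)$, and $u_j\to u$ almost everywhere. Apply part (1) to each $u_j$, and then Property 2.2 with $\Phi(v,w)=\langle v,w\rangle+t|v|^2$. $\square$

**3.4. Theorem.** *Let $\Omega\subset\mathbb R^n$ be open and convex, let $1<p<\infty$, and let $u\in L^1_{\rm loc}(\Omega;\mathbb R^n)$. The following are equivalent.*

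(i) *There is $0\le\rho\in L^p(\Omega)$ such that $e(u)\ge-\rho I$.*

(ii) *There is $M:\Omega\to[0,\infty]$ in $L^p(\Omega)$ such that, for all distinct $x,y\in\Omega$,*

$$\langle u(x)-u(y),x-y\rangle\ge-\big(M(x)+M(y)\big)|x-y|^2 .$$

*Given $\rho$, one can choose $M$ with $\|M\|_p\le C(n,p)\|\rho\|_p$. Given $M$, one can choose $\rho=2M$.*

*Proof.* Assume (i). Put

$$r(x,y)=-\frac{\langle u(x)-u(y),x-y\rangle}{|x-y|^2},\qquad r(x,x)=0 .$$

Apply Theorem 3.3, at level $t/2$, to the field $u+\frac t2\mathrm{Id}$ and the measure $(\rho-t/2)_+\,dx$. We obtain (A) with $A=2C_n$. This step is also valid for $p=1$. Property 2.3 now gives (ii).

Assume (ii). Let $\theta$ be a unit vector and let $\varphi\ge0$ be a test function. For small $h>0$,

$$\int\varphi(x)\,\frac{\langle u(x+h\theta)-u(x),\theta\rangle}h\,dx\ge-\int\varphi(x)\big(M(x)+M(x+h\theta)\big)\,dx .$$

Letting $h\to0$ gives (i) with $\rho=2M$. $\square$

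## 4. TWO CONSEQUENCES

The first consequence applies Theorem 3.3 to a field that is not a gradient.

**4.1. Theorem.** *Let $\Omega\subset\mathbb R^n$ be open and convex, let $u\in W^{1,1}_{\rm loc}(\Omega;\mathbb R^k)$, let $L\ge0$, and put $\rho=(\|Du\|-L)_+$. For every $t>0$ there is an $(L+t)$-Lipschitz map $v:\mathbb R^n\to\mathbb R^k$ such that*

$$|\{x\in\Omega:u(x)\ne v(x)\}|\le\frac{3C_{n+k}}t\int_\Omega\rho .$$

*If $\rho\in L^p(\Omega)$ with $1<p<\infty$, there is $M:\Omega\to[0,\infty]$ with $\|M\|_p\le C(n,k,p)\|\rho\|_p$ such that, for all distinct $x,x'\in\Omega$,*

$$|u(x)-u(x')|\le\big(L+M(x)+M(x')\big)|x-x'| .$$

*Proof.* For the first assertion we may assume $\rho\in L^1$. By Kirszbraun's extension theorem, it suffices to show that $u$ is $(L+t)$-Lipschitz outside a set of the stated measure. By Property 2.2, we may assume that $\Omega$ is bounded.

Choose an open ball $D\subset\mathbb R^k$ so large that $|D\cap(D+\eta)|>\frac23|D|$ whenever $|\eta|\le\operatorname{diam}\Omega$. On $\Omega\times D$ put

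$$U(x,y)=\big(Lx,\ Ly-2u(x)\big).$$

For $(\xi,\eta)\in\mathbb R^n\times\mathbb R^k$,

$$\langle e(U)(\xi,\eta),(\xi,\eta)\rangle=L|\xi|^2+L|\eta|^2-2\langle Du\,\xi,\eta\rangle\ge-\rho\,(|\xi|^2+|\eta|^2).$$

By Theorem 3.3, $U+t\,\mathrm{Id}$ is monotone outside a Borel set $B$ with $|B|\le C_{n+k}t^{-1}|D|\int\rho$. Let $G$ be the set of $x\in\Omega$ whose section $\{y:(x,y)\in B\}$ has measure at most $|D|/3$. Then $|\Omega\setminus G|\le3C_{n+k}t^{-1}\int\rho$.

Let $x,x'\in G$ with $u(x)\ne u(x')$. Let $\eta$ be the vector of length $|x-x'|$ in the direction of $u(x)-u(x')$. By the choice of $D$, there is $y$ such that $(x,y)$ and $(x',y-\eta)$ both lie in $(\Omega\times D)\setminus B$. Monotonicity at these two points reads

$$2(L+t)|x-x'|^2-2|u(x)-u(x')|\,|x-x'|\ge0 .$$

This proves the first assertion.

Apply it with $L+t/2$ and $t/2$ in place of $L$ and $t$. We obtain (A), with $A=6C_{n+k}$, for the function equal to $|u(x)-u(x')|/|x-x'|-L$ off the diagonal and to $0$ on it. Property 2.3 gives the second assertion. $\square$

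Uniqueness for nonsmooth flows is known, under various further hypotheses, for Sobolev fields [12], for fields with integrable symmetrized derivative [7], and for one-sided Lipschitz fields [4]. The next theorem asks only for an integrable bound on one side of the symmetrized derivative, with no separate condition on the divergence. The logarithmic functional in its proof is that of Crippa and De Lellis [10], and its use for $p=1$ follows an idea of Jabin [16].

**4.2. Theorem.** *Let $1\le p<\infty$ and $1/p+1/q=1$. Let $b:[0,1]\times\mathbb R^n\to\mathbb R^n$ be bounded and Borel. Suppose that, for almost every $s$,*

$$e(b(s,\cdot))\le\big(\lambda(s)+\rho(s,\cdot)\big)I,$$

*where $0\le\lambda\in L^1(0,1)$ and $0\le\rho\in L^1(0,1;L^p(\mathbb R^n))$. Let $X,Y$ be continuous random processes such that, almost surely,*

$$X_s-Y_s=\int_0^s\big(b(\tau,X_\tau)-b(\tau,Y_\tau)\big)\,d\tau\qquad(0\le s\le1).$$

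*If $X_s$ and $Y_s$ have densities that belong to $L^\infty(0,1;L^q(\mathbb R^n))$, then $X=Y$ almost surely.*

*In particular, a narrowly continuous curve of probability measures solving $\partial_s\nu+\operatorname{div}(b\nu)=0$, with density in $L^\infty(0,1;L^q)$, is determined within this class by its initial value.*

*Proof.* Let $r_s$ be the positive part of the function $r$ in the proof of Theorem 3.4, formed for $u=\lambda(s)\mathrm{Id}-b(s,\cdot)$. Let $\delta>0$ and $N=1+2\delta^{-1}\sup|b|$. Differentiating $\log(1+|X_s-Y_s|/\delta)$ gives

$$\sup_s\log\Big(1+\frac{|X_s-Y_s|}\delta\Big)\le\int_0^1\Big(\lambda(s)+\min\big(r_s(X_s,Y_s),N\big)\Big)ds.\tag{I}$$

If $p>1$, Theorem 3.4 and Hölder's inequality give $\mathbb E\,r_s(X_s,Y_s)\le C\|\rho(s,\cdot)\|_p$ for almost every $s$. The mean of the right side of (I) is then bounded independently of $\delta$.

If $p=1$, the estimate (A) obtained in the same proof gives

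$$\mathbb P\big(r_s(X_s,Y_s)>t\big)\le\frac Ct\int\big(\rho(s,x)-t/2\big)_+dx .$$

The mean of the right side of (I) is therefore at most

$$\|\lambda\|_1+1+C\int_1^N\frac{\varepsilon(t)}t\,dt,\qquad\text{where }\ \varepsilon(t)=\iint(\rho-t/2)_+\,dx\,ds .$$

Here $\varepsilon(t)\to0$ as $t\to\infty$.

In both cases the mean is $o(\log(1/\delta))$ as $\delta\to0$. By Markov's inequality, $\mathbb P(\sup_s|X_s-Y_s|>c)=0$ for every $c>0$.

For the last assertion we use the superposition principle [3, Theorem 8.2.1]. For bounded $b$, it states that every narrowly continuous probability solution is the family of laws of a random integral curve of $b$. Given two solutions with the same initial value, couple the two random curves so that they start at the same point, and apply the first assertion. $\square$

**Examples.** Example (a) shows that the rate $1/t$ cannot be improved. Example (b) shows that the dependence on the dimension cannot be removed.

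(a) Let $\Omega=\mathbb R\times(0,1)^{n-1}$, let $\theta$ be the first coordinate vector, and let $u=-1_{\{x_1>0\}}\theta$. We can take for $\mu$ the surface measure on $\{x_1=0\}$, so that $\mu(\Omega)=1$.

If $0<\ell<1/t$ and $-\ell<x_1<0$, the pair $x,\ x+\ell\theta$ violates the monotonicity of $u+t\,\mathrm{Id}$. One point of each such pair must be deleted, so $|B_t|\ge1/t$. In particular, $u$ itself is not monotone outside any set of finite measure.

For Theorem 4.1, take the scalar function $Lx_1+\chi(x_1)$, where $\chi$ rises linearly from $0$ to $1$ on $[0,\varepsilon]$ and is constant on either side. Then $\int\rho=1$, and the same pairs show that the exceptional set has measure at least $1/t-\varepsilon$.

(b) Let $n=2k+1$ and

$$\Omega=\{x=(\zeta,s)\in\mathbb C^k\times\mathbb R:\ |\zeta|<1,\ |s|<\tfrac34\}.$$

Put $\xi=\zeta/(1+is)$ and $u_0(x)=\big((1-is)\xi,\ s|\xi|^2\big)$. A direct computation gives

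$$\langle du_0,dx\rangle=(1-s^2)|d\xi|^2 .$$

Choose smooth functions $\chi$ and $\eta$ with values in $[0,1]$ as follows:

- $\chi=0$ for $s\le-\frac14$, $\chi=1$ for $s\ge\frac14$, and $0\le\chi'\le3$;
- $\eta=1$ on $[0,\frac45]$ and $\eta=0$ on $[\frac9{10},\infty)$.

Let $u=Ru_0-\big(0,\ \chi(s)\eta(|\xi|^2)\big)$. Given $\varepsilon>0$, for $R$ large the term $R(1-s^2)|d\xi|^2$ absorbs the mixed terms up to $\varepsilon\,ds^2$. Thus $e(u)\ge-\rho I$ with $\rho=\chi'\eta+\varepsilon$. Where $\chi'\eta\ne0$ we have $|\zeta|^2\le\frac{17}{16}\cdot\frac9{10}=\frac{153}{160}$. Hence

$$\int_\Omega\rho\le\Big(3\big(\tfrac{153}{160}\big)^k+\varepsilon\Big)|\Omega| .$$

For $x\in\Omega$ with $\frac12<s<\frac34$, we have $|\xi|^2<\frac45$. Put $x'=((1-is)\xi,-s)$. The map $x\mapsto x'$ preserves measure, and

$$\langle u(x)-u(x'),x-x'\rangle=-2s<-\tfrac13|x-x'|^2 .$$

Therefore $|B_{1/3}|\ge|\Omega|/6$. Letting $\varepsilon\to0$, we see that any constant valid in Theorem 3.3 satisfies

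$$C_{2k+1}\ge\frac1{54}\Big(\frac{160}{153}\Big)^k .$$

Taking the product with an interval gives the same bound for $n=2k+2$.

**4.3. Remark.** The results apply to set-valued operators. Let $T$ have nonempty values on $\Omega$. Let $\rho_T(a)$ be the infimum of the numbers $r\ge0$ such that $T+r\,\mathrm{Id}$ is monotone near $a$. Suppose that $\rho_T$ is finite everywhere and belongs to $L^p(\Omega)$, with $1<p<\infty$.

Then $T$ is locally bounded, and it is single-valued and continuous almost everywhere, since monotone operators have these properties in the interior of their domains. By Lebesgue's differentiation theorem, any selection $u$ satisfies $e(u)\ge-\rho_TI$. Apply Theorem 3.4 and set $M=\infty$ where $T$ is multivalued. We obtain

$$\langle x^*-y^*,x-y\rangle\ge-\big(M(x)+M(y)\big)|x-y|^2\qquad\big(x\ne y,\ x^*\in T(x),\ y^*\in T(y)\big),$$

with $\|M\|_p\le C(n,p)\|\rho_T\|_p$. When $T$ is a Clarke subdifferential, this bounds the global failure of the criterion of [9] by its local failure.

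**4.4. Remark.** We have not determined the growth of the best constant in Theorem 3.3. It lies between the exponential of Example (b) and $2^{300n^2}$. Also, Theorem 4.2 concerns uniqueness only: its hypotheses on $b$ do not guarantee that a solution with the required densities exists.
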